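\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Perm}{\mathrm{Perm}}
\newcommand{\Proj}{\mathcal P}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sH}{\mathsf H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1.}\ }

\title[Projected Power Iterations from a Random Start]
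{Projected Power Iterations Synchronize Permutations of Polynomially Many Objects from a Random Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the projected power method solves permutation synchronization from a uniformly random start, even when the number $m$ of objects is a small power of the number $n$ of unknown permutations. Consider the uniform corruption model with observation probability $p$ and non-corruption probability $\pi_0$. Suppose that $np^2\pi_0^2$ grows polynomially and that $np\pi_0^2=n^\gamma$, where $1/\gamma$ is not an integer. With high probability, the estimate stays at chance level through iteration $\lfloor1/\gamma\rfloor$ and is exactly correct from the next iteration on. For complete observations this comes arbitrarily close, in the exponent, to the spectral threshold $\pi_0=n^{-1/2}$. Before the transition, each update multiplies the centered overlap with the truth by a scalar of order $\sqrt{np\pi_0^2\log m/m}$. The method reuses the same measurements and solves every assignment problem exactly. The proof extends Gaussian conditioning, with polynomially small error, to a matrix of random permutations and a discontinuous projection with $m!$ values.
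\end{abstract}

\maketitle

\section{Introduction}

Multi-way matching asks for a consistent labeling of $m$ objects across $n$ observations. In permutation synchronization the labelings are permutation matrices $P_1,\dots,P_n$, and the data are unreliable measurements of the products $P_iP_j^\top$. The projected power method (PPM) of Chen and Cand\`es~\cite{CC} multiplies the current estimate by the measurement matrix and rounds each block by solving an assignment problem.

The recovery theory for this method is local. Huroyan and Lerman~\cite{HL} prove contraction once more than half of the blocks are exactly right, and they reach that region by computing $m$ eigenvectors. A random guess gets each block right with probability $1/m!$. We prove that a random guess is nevertheless enough.

\head{Previous works}
Spectral permutation synchronization was introduced in~\cite{PKS} and analyzed under uniform corruption in~\cite{Ling}. For complete observations and fixed $m$, its threshold is $\pi_0\asymp n^{-1/2}$~\cite{RG}. The guarantees for projected iterations in~\cite{CC,GZ,HL,LYS} all start from an informative estimate. The analysis in~\cite{HL} is governed by the ratio
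\[
r_n:=m/(np\pi_0^2).
\]
That paper also treats one update from a measurement-independent estimate, and points out that the argument cannot be repeated, because the next estimate depends on the data.

Random initialization has been analyzed for continuous updates under Gaussian noise. Li, Fan, and Wei~\cite{LFW} treat approximate message passing for $\mathbb Z_2$. Closest to our result, Zhang and Cui~\cite{ZC} prove that the generalized power method for $O(3)$ converges from a random start at noise levels up to $\sqrt n\,e^{-C\sqrt{\log n}}$. We follow their outline, which compares the iterates with a one-vertex reference process and linearizes its mean projection map. These works rely on Gaussian conditioning~\cite{BM,Bol}, which is not available for random permutations. Universality theorems such as~\cite{BLM,CL} allow other noise laws, but they assume polynomial or Lipschitz updates and have error $o(1)$. The signal in a random start has size $n^{-1/2}$.

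Discontinuous updates on discrete data arise in majority dynamics on random graphs~\cite{BCOTT}. Goel and Sah~\cite{GS} treat sparse graphs, and Chellig and Fountoulakis~\cite{CF} treat any fixed number of states when $np\gg n^{2/3}$. There the edges are uncorrupted and the number of states is bounded, so the vertices fall into a few large classes with identical histories. In our setting $m!$ may be far larger than $n$, and no such classes exist.

\head{Main results}
Fix an integer $k\ge1$ and $\eta>0$. Suppose that $\pi_0\le1-\eta$, that $p=1$ or $p\le1-\eta$, and that
\[
np^2\pi_0^2\ge n^\eta,\qquad
n^{\frac1{k+1}+\eta}\le np\pi_0^2\le n^{\frac1k-\eta},\qquad
2\le m\le n^{c},
\]
where $c=c(k,\eta)>0$. Theorem~\ref{th:main} shows that, with probability at least $1-n^{-c}$, randomly initialized PPM stays at chance level through iteration $k$ and recovers every block exactly at iteration $k+1$. The common right permutation in the output is the projection of the initial overlap. Until the transition, the centered overlap matrix $M_t$ satisfies
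\[
M_{t+1}\approx g_tM_t,\qquad g_t\asymp\sqrt{\frac{\log m}{r_n}},
\]
with constants that do not depend on $m$. Thus the ratio $r_n$, which enters~\cite{HL} through an upper bound, determines the actual growth rate from a random start. For fixed $m$, Corollary~\ref{cor:fixed} removes the gaps between the ranges of $np\pi_0^2$.

The proof has two main parts. Theorem~\ref{th:step} shows that, given its past, a block sees a nearly Gaussian score matrix. To handle the discontinuity, we let a small random part of the measurements act as independent smoothing noise for the blocks that are close to a tie. Lemma~\ref{lem:reference} shows that the resulting Gaussian assignment process is nondegenerate uniformly in $m$: at each step, a constant fraction of the objects receive a label they have never had.

\head{Signal scales and scope}
When $p=n^{-o(1)}$, the results reach any polynomial signal strength $np\pi_0^2\ge n^\eta$. For sparser graphs, the condition on $np^2\pi_0^2$ makes the overlap after one update, $\pi_0\sqrt p$, larger than the scale $(np)^{-1/2}$ of the probability of a tie. We make no assumption on how ties are broken. The spectrally initialized guarantee of~\cite{HL} covers logarithmic signal strength, and ours does not. We do not compute the exponent $c$, and for growing $m$ we do not treat $np\pi_0^2=n^{1/k+o(1)}$. The formula for $g_t$ suggests that a random start fails when $r_n\gg\log m$, but we do not prove this.

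\head{Structure of this paper}
Sections~\ref{sec:setting} and~\ref{sec:ppm} define the model and the method. Section~\ref{sec:theory} contains the formal statements and their proofs.

\section{Mathematical Setting for Permutation Synchronization}\label{sec:setting}

Let $\Perm(m)$ be the set of $m\times m$ permutation matrices, where $m\ge2$, and fix $P_1,\dots,P_n\in\Perm(m)$. In the uniform corruption model the blocks $L_{ij}$, $i<j$, are independent, and
\[
L_{ij}=\begin{cases}
0&\text{with probability }1-p,\\
P_iP_j^\top&\text{with probability }p\pi_0,\\
\text{a uniform element of }\Perm(m)&\text{with probability }p(1-\pi_0).
\end{cases}
\]
We set $L_{ji}=L_{ij}^\top$ and $L_{ii}=0$. We call the indices \emph{vertices} and all pairs \emph{edges}, whether or not they are observed.

Let $J=m^{-1}\mathbf 1\mathbf 1^\top$, and let $\cV$ be the space of $m\times m$ matrices with zero row and column sums. A bar denotes blockwise orthogonal projection onto $\cV$, so $\bar Q=Q-J$ for a permutation $Q$. We write $\ip\cdot\cdot$ and $|\cdot|$ for the Frobenius inner product and norm. The action of $\Perm(m)^2$ on $\cV$ by left and right multiplication is absolutely irreducible. In particular, a uniform permutation $U$ satisfies
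\begin{equation}\label{eq:cov}
\EE[\bar U\ip UA]=\bar A/(m-1)\qquad\text{for every matrix }A.
\end{equation}

\section{Projected Power Method}\label{sec:ppm}

Let $\Proj(A)$ maximize $\ip QA$ over $Q\in\Perm(m)$, with ties resolved by any deterministic rule. Draw $Q_1^0,\dots,Q_n^0$ independently and uniformly from $\Perm(m)$, independently of $L$, and iterate
\begin{equation}\label{eq:ppm}
Y_i^t=\sum_jL_{ij}Q_j^t,\qquad Q_i^{t+1}=\Proj(Y_i^t).
\end{equation}
We call $Y_i^t$ the \emph{score}. Progress is measured by the centered overlap
\[
M_t:=\frac1n\sum_iP_i^\top Q_i^t-J.
\]
After alignment by $R\in\Perm(m)$, the fraction of correctly labeled objects is $(1+\ip R{M_t})/m$. Hence $M_t=0$ corresponds to chance level.

\section{Theoretical Analysis}\label{sec:theory}

After three supporting lemmas, we study the reference process, compare one PPM update with it, and iterate the comparison until exact recovery.

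\subsection{Definitions and Assumptions}

\begin{assumption}[Signal scaling]\label{ass}
For a fixed $\eta>0$, we have $np^2\pi_0^2\ge n^\eta$ and $\pi_0\le1-\eta$, and either $p=1$ or $p\le1-\eta$.
\end{assumption}

This assumption is in force throughout. In the proofs we replace $L_{ij}$ by $P_i^\top L_{ij}P_j$ and $Q_i^t$ by $P_i^\top Q_i^t$. The ground truth is then the identity, the start is still uniform, and the tie rule may depend on the vertex. All edges have the same law $w$, which is invariant under transposition.

Set
\[
d=np,\qquad\lambda=\pi_0\sqrt d,\qquad\epsilon_t=\lambda^t/\sqrt n,\qquad
\beta_0=d^{-1/2}+\epsilon_1^2,\qquad\beta_t=\epsilon_t+\pi_0\quad(t\ge1).
\]
Here $\epsilon_t$ is the scale of $M_t$, up to powers of $m$, and $\beta_t$ will be the error in the update at time $t$. Assumption~\ref{ass} gives $\lambda\ge n^{\eta/2}$, so $d^{-1/2}\le\pi_0$. It also gives
\begin{equation}\label{eq:scales}
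\beta_0\le n^{-\eta/2}\epsilon_1+\epsilon_1^2,\qquad
\beta_t\le2n^{-\eta/2}\epsilon_{t+1}\quad(t\ge1).
\end{equation}

The time $t$ is always fixed, and constants may depend on $t$ and $\eta$. An event holds \emph{with overwhelming probability} if it fails with probability $O(n^{-D})$ for every $D$. We write $A\prec B$, or $A=O_\prec(B)$, if for every $\varepsilon>0$ we have $|A|\le n^\varepsilon B$ with overwhelming probability, uniformly in vertex indices. This notation is used only when $m=n^{o(1)}$, so it absorbs powers of $m$. The passage to $m\le n^c$ is made at the end.

\begin{definition}[Histories and gaps]
The \emph{history} of vertex $i$ is the $m\times m(t+1)$ matrix $X_i=[Q_i^0,\dots,Q_i^t]$. Set $Y_i=\sum_jL_{ij}X_j=[Y_i^0,\dots,Y_i^t]$, and define the \emph{normalized scores}
\[
H_i^s=\sqrt{(m-1)/d}\;\bar Y_i^s=\sqrt{(m-1)/d}\,\sum_jL_{ij}\bar Q_j^s.
\]
Let $\gap(A)$ be the difference between the values $\ip QA$ of the best and second-best permutations. Vertex $i$ is \emph{sensitive} at time $s$ if $\gap(Y_i^s)\le2m$. Let $\cS_t$ be the set of vertices that are sensitive at some time $s<t$.
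\end{definition}

The function $\gap$ is $2\sqrt m$-Lipschitz and depends only on $\bar A$. If $\gap(A)>2\sqrt m\,|\bar A-\bar A'|$, then $\Proj(A')=\Proj(A)$.

\begin{definition}[Richness]
Each row of a history spells a word in $[m]^{t+1}$. A family of histories is \emph{$\rho$-rich} if, for any two words that differ in every position, at least $\rho n$ members of the family have these words as their first two rows.
\end{definition}

\subsection{Supporting Lemmas}

The first lemma is the isolation argument of~\cite{MVV}.

\begin{lemma}[Small gaps]\label{lem:gap}
If $\xi$ is standard Gaussian on $\cV$, then $\PP(\gap(A+\sigma\xi)\le x)\le m^2x/\sigma$ for every matrix $A$ and all $\sigma,x>0$.
\end{lemma}

\begin{proof}
We may replace $\xi$ by a matrix of independent standard Gaussians. Given the other entries, each entry has a threshold above which it belongs to the optimal assignment. If the gap is at most $x$, then an entry that belongs to the best assignment but not to the second best is within $x$ of its threshold. For each of the $m^2$ entries this has probability at most $x/\sigma$.
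\end{proof}

Let $\Gamma$ be the lattice generated by the matrices $(\ell-\ell')X$, where $\ell,\ell'$ lie in the support of $w$ and $X\in\Perm(m)^{t+1}$. Its span $\mathcal W$ is $\cV^{t+1}$ when $p=1$. When $p<1$, the span has the additional direction $[J,\dots,J]$, which records the degree.

\begin{lemma}[Local limit theorem]\label{lem:llt}
Let $(X_j)$ be a deterministic $\rho$-rich family of at most $n$ histories. Let $\ell_j$ be independent, with densities relative to $w$ that take values in $[1/2,2]$. Let $f$, $\mu$, and $\Sigma$ be the mass function, mean, and covariance on $\mathcal W$ of $Y=\sum_j\ell_jX_j$. There is a constant $C$ such that $\rho d\,m^{-C}\preceq\Sigma\preceq d\,m^C$ and the following holds. If $m\log n/\rho\le K\le d^{1/(4C)}$, $y$ lies in the coset of $\Gamma$ that supports $Y$, and $|y-\mu|\le K\sqrt d$, then
\begin{align}
f(y)&=\bigl(1+O(K^Cd^{-1/2})\bigr)\operatorname{covol}(\Gamma)\,\gamma_{\mu,\Sigma}(y),\label{eq:llt1}\\
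\log\frac{f(y+v)}{f(y)}&=-\ip{\Sigma^{-1}(y-\mu)}v+O(K^C/d)\qquad(v\in\Gamma,\ |v|\le K).\label{eq:llt2}
\end{align}
Here $\gamma_{\mu,\Sigma}$ is the Gaussian density.
\end{lemma}

\begin{proof}
We first bound the characteristic function $\varphi$ of $Y$, assuming only that the densities are at least $1/4$. Write $\|x\|$ for the distance from $x$ to $2\pi\mathbb Z$. An \emph{exchange vector} is the change in a history caused by exchanging two of its rows.

The law of $\ell_j$ dominates $\eta p/4$ times the uniform law. If $p<1$, it also has mass at least $\eta p/4$ at zero. A uniform permutation sends the first two rows of $X_j$ to a prescribed pair of rows with probability at least $m^{-2}$, and the two orders are equally likely given the other rows. Richness and the inequality $|1+e^{\mathrm ix}|\le2-c\|x\|^2$ therefore give
\[
|\varphi(u)|\le\exp\bigl(-\rho d\,m^{-C}\zeta(u)^2\bigr).
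\]
Here $\zeta(u)$ is the maximum of $\|\ip uv\|$ over exchange vectors $v$, plus $\min_X\|\ip uX\|$ if $p<1$.

For $m\ge3$ and $a,b<m$, a matrix with $(\mathbf e_a-\mathbf e_m)(\mathbf e_b-\mathbf e_m)^\top$ in one block and zeros elsewhere is a difference of two exchange vectors. These matrices, together with any one history if $p<1$, form a basis of $\Gamma$ whose dual basis has norms at most $m^C$. Thus $\operatorname{dist}(u,2\pi\Gamma^*)\le m^C\zeta(u)$. For $m=2$, every history occurs at least $\rho n$ times, so the minimum over $X$ may be replaced by a maximum. Since $\Gamma$ is then a fixed lattice, the same conclusion follows. On the Voronoi cell of $2\pi\Gamma^*$, which contains a ball of radius $m^{-C}$, we obtain
\begin{equation}\label{eq:cf}
|\varphi(u)|\le\exp(-\rho d\,m^{-C}|u|^2).
\end{equation}
Letting $u\to0$ gives the lower bound on $\Sigma$. The upper bound is immediate.

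Now tilt the law by $e^{\ip\theta Y}$, where $\theta=\Sigma^{-1}(y-\mu)=O(K^Cd^{-1/2})$. The third cumulants are $O(K^Cd)$. Hence the tilted mean is $y+O(K^C)$, the tilted covariance is $\Sigma+O(K^C\sqrt d)$, and
\[
\log\EE e^{\ip\theta{Y-y}}=-\tfrac12\ip\theta{\Sigma\theta}+O(K^Cd^{-1/2}).
\]
Apply Fourier inversion to the tilted mass function $\tilde f$. The bound~\eqref{eq:cf} still holds, and $\dim\mathcal W\le K^C$. So for a large constant $C'$, the region $|u|>K^{C'}d^{-1/2}$ contributes a relative error of at most $1/d$. In the remaining ball, the tilted characteristic function of $Y-y$ equals $e^{-\ip u{\Sigma u}/2}(1+O(K^Cd^{-1/2}))$. Undoing the tilt proves~\eqref{eq:llt1}.

To compute $\tilde f(y+v)-\tilde f(y)$, insert the factor $e^{-\mathrm i\ip uv}-1=-\mathrm i\ip uv+O(K^C/d)$ in the integral. The linear term is $O(K^Cd^{-1/2})$ and integrates to zero against the Gaussian. Thus $\tilde f(y+v)/\tilde f(y)=1+O(K^C/d)$, which is~\eqref{eq:llt2}.
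\end{proof}

We will use~\eqref{eq:llt1} together with Lemma~\ref{lem:gap} as follows. Add to a lattice variable an independent uniform point of a fundamental cell of diameter at most $m^C$. In the range of~\eqref{eq:llt1}, the result has a Gaussian density up to the same relative error. Suppose that this Gaussian has covariance bounded below in normalized units. Then the probability of being sensitive, and the probability that the added point changes the projection, are both $O(m^Cd^{-1/2})$, apart from the mass outside that range.

\begin{lemma}[Row sums along the trajectory]\label{lem:row}
Let $m=n^{o(1)}$. Fix a vertex $i$ and a set $T\subseteq[n]\setminus\{i\}$. Let $A_j$, $j\in T$, be matrices with $|A_j|\le1$ that are functions of $X_1,\dots,X_n$ and of the edges other than $\{ij:j\in T\}$. Then
\[
\sum_{j\in T}\ip{A_j}{L_{ij}-\EE L_{ij}}\prec1+\sqrt{p|T|}+\sum_{j\in T\cap\cS_t}\bigl(p+\mathbf 1\{L_{ij}\ne0\}\bigr).
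\]
\end{lemma}

\begin{proof}
For $x\in\Perm(m)^{t+1}$, run the process with vertex $i$ forced to have history $x$. Condition on all histories and on all edges except those from $i$ to $T$. The remaining edges are constrained only by the update equations at the vertices of $T$, and the equations at $j$ involve only $L_{ij}$.

Call $j$ stable if its scores at all times $s<t$, computed without the edge $ij$, have gap greater than $m$. One edge adds between $0$ and $m$ to the value of each assignment, so the equations at a stable vertex place no restriction on $L_{ij}$. The edges to stable vertices are therefore conditionally independent with law $w$. By Bernstein's inequality, their contribution exceeds $n^\varepsilon(1+\sqrt{p|T|})$ with probability at most $\exp(-n^{\varepsilon/2})$.

This bound survives a union over the $\exp(n^{o(1)})$ choices of $x$. For $x=X_i$ the forced process is the true one, and every vertex that is not stable lies in $\cS_t$. Bound the contribution of those vertices term by term.
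\end{proof}

\subsection{The Gaussian Reference Process}

The reference process describes one vertex in the absence of signal. Let $\sQ^0$ be uniform, and let $\xi^0,\xi^1,\dots$ be independent standard Gaussians on $\cV$. Suppose that $\sQ^0,\dots,\sQ^t$ and $Z^0,\dots,Z^{t-1}$ have been defined. Set $\Omega_{sr}=\EE\ip{\bar\sQ^s}{\bar\sQ^r}/(m-1)$, so that $\Omega_{ss}=1$. Define $\alpha_r$ and $G_{tr}$, for $r<t$, by the equations
\begin{equation}\label{eq:regress}
\sum_{r<t}\Omega_{sr}\alpha_r=\Omega_{st},\qquad
\sum_{r<t}\Omega_{sr}G_{tr}=\frac{\EE\ip{\bar\sQ^t}{Z^s}}{m-1}\qquad(s<t).
\end{equation}
With $\sigma_t^2=1-\sum_{r<t}\alpha_r\Omega_{rt}$, put
\[
Z^t=\sum_{r<t}\alpha_rZ^r+\sigma_t\xi^t,\qquad
\sH^t=Z^t+\sum_{r<t}G_{tr}\bar\sQ^r,\qquad
\sQ^{t+1}=\Proj(\sH^t).
\]
The $Z^s$ are jointly Gaussian with covariance $\Omega\otimes\mathrm{Id}$. By induction, every history has positive probability. Hence $\Omega$ is positive definite, $\sigma_t>0$, and the construction continues.

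The law of the process is invariant under left and right multiplication by permutations. Consequently,
\begin{equation}\label{eq:handshake}
\EE[(\bar\sQ^s)^\top\bar\sQ^r]=\Omega_{sr}(I-J),\qquad
\EE[(\bar\sQ^s)^\top\sH^t]=\EE[(\sH^s)^\top\bar\sQ^t].
\end{equation}
To check the second identity, note that the second equation in~\eqref{eq:regress} extends to all $s$, by regressing $Z^s$ on $Z^0,\dots,Z^{t-1}$. Both sides of the identity are therefore multiples of $I-J$ with trace $\EE\ip{\bar\sQ^s}{Z^t}+\EE\ip{\bar\sQ^t}{Z^s}$.

Define the mean projection map $\Psi_t(z)=\EE\Proj(\sH^t+z)-J$ on $\cV$. It is smooth, and $\Psi_t(0)=0$. Its derivative is positive definite everywhere. Indeed, for nonzero $v\in\cV$ the function $x\mapsto\ip{\Proj(A+xv)}v$ is nondecreasing and nonconstant, so its Gaussian smoothing has positive derivative. By irreducibility, $D\Psi_t(0)$ is scalar. Gaussian integration by parts shows that its trace is $\EE\ip{\bar\sQ^{t+1}}{\xi^t}/\sigma_t=(m-1)G_{t+1,t}$. Thus
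\begin{equation}\label{eq:gain}
D\Psi_t(0)=\frac{G_{t+1,t}}{m-1}\,\mathrm{Id},\qquad\text{and we set}\quad g_t:=\frac{\lambda\,G_{t+1,t}}{\sqrt{m-1}}.
\end{equation}

\begin{lemma}[Nondegeneracy uniformly in $m$]\label{lem:reference}
For each $t$ there is $c_t>0$ such that the following hold for all $m\ge2$.
\begin{enumerate}
\item[(i)] $(\Omega_{sr})_{s,r\le t}\succeq c_t$.
\item[(ii)] If $t\ge1$, then $G_{t,t-1}\ge c_t\sqrt{\log m}$, and $|G_{tr}|\le c_t^{-1}\sqrt{\log m}$ for all $r<t$.
\item[(iii)] Any two words that differ in every position are the first two rows of $[\sQ^0,\dots,\sQ^t]$ with probability at least $m^{-1/c_t}$.
\end{enumerate}
In particular, $g_t\asymp\sqrt{\log m/r_n}$, with constants depending only on $t$.
\end{lemma}

\begin{proof}
The positivity statements above cover any finite set of values of $m$, so let $m$ be large. Write $\xi^s=\bar\Xi^s$, where $\Xi^s$ has independent standard Gaussian entries. Correspondingly $Z^s=\bar\Phi^s$, where the vectors $(\Phi^s_{ab})_{s\le t}$ are independent with law $N(0,\Omega)$. Then $\sQ^{s+1}=\Proj(F^s)$ for
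\[
F^s=\Phi^s+\sum_{r<s}G_{sr}\sQ^r.
\]
Let $x^s$ be the column that $\sQ^s$ assigns to row $1$, and call it \emph{new} if it differs from $x^0,\dots,x^{s-1}$. We prove by induction that $x^s$ is new with probability bounded below uniformly in $m$.

Assume this for $s\le t$. The matrix $(\PP(x^s=x^r))_{s,r\le t}$ is the Gram matrix of the random vectors $\mathbf e_{x^s}$. Its successive Schur complements are at least $\PP(x^s\text{ is new})$, its trace is $t+1$, and it differs from $\Omega$ by $O(1/m)$. This proves (i).

\head{Step 1: Selected entries are large}
For $1\le u\le m/2$, define $b_u$ by $\PP(N(0,1)\ge b_u)=u/m$, and let $b=b_1\asymp\sqrt{\log m}$. We claim that
\begin{equation}\label{eq:selected}
\PP\bigl(F^s_{1,x^{s+1}}<b_u\bigr)\le Cu^{-1/2}\qquad(s\le t).
\end{equation}
Consider the rows whose selected entry is below $b_u$. Draw an arc from row $a$ to row $a'$ if $F^s\ge b_u$ in row $a$ at the column assigned to $a'$. A directed cycle would improve the assignment, so this digraph is acyclic. If it has at least $2q$ vertices, a topological order yields a $q\times q$ submatrix of $F^s$ with all entries below $b_u$. Since $F^s$ and $\Phi^s$ differ in at most $t$ entries per row, at most $tq$ entries of $\Phi^s$ in that submatrix reach $b_u$.

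Take $q=\lceil mu^{-1/2}\rceil$. For $u$ above a constant, Chernoff's inequality bounds the probability that such a submatrix exists by $\binom mq^2e^{-q\sqrt u/8}\le e^{-\sqrt u/16}$. The rows are exchangeable, so~\eqref{eq:selected} follows.

\head{Step 2: The Gaussian vector at a new label}
Let $\phi(x)=(\Phi^s_{1x})_{s\le t}$. We claim that, for $r<t$,
\begin{equation}\label{eq:new}
\EE\bigl[\mathbf 1\{x^{r+1}\text{ is new}\}\,|\phi(x^{r+1})-b\,\Omega_{r\cdot}|\bigr]\le C.
\end{equation}
At a new label, $F^r$ and $\Phi^r$ agree. Let $y\ge2$ satisfy $u:=y^4\le m/2$. By~\eqref{eq:selected}, outside an event of probability $Cy^{-2}$, a new label is one of the columns with $\Phi^r_{1x}\ge b_u$. The expected number of these columns is $u$. For each of them, the overshoot $\Phi^r_{1x}-b_u$ and the independent residual $\phi(x)-\Phi^r_{1x}\Omega_{r\cdot}$ have sub-Gaussian tails. Also $b-b_u\le C\log u$. Hence the variable in~\eqref{eq:new} exceeds $Cy$ with probability at most $Cy^{-2}+y^4e^{-y^2}$. When $y^4>m/2$, we have $b\le Cy$, and a union bound over all columns gives the same estimate. Integrating over $y$ proves~\eqref{eq:new}.

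Let $\nu_r$ be the probability that the label $x^t$ first appeared at time $r+1$. Since $\phi(x^0)\sim N(0,\Omega)$, equation~\eqref{eq:new} gives
\[
m^{-1}\EE\ip{\bar\sQ^t}{Z^s}=\EE\,\Phi^s_{1,x^t}=b\sum_{r<t}\nu_r\Omega_{rs}+O(1).
\]
By (i) and~\eqref{eq:regress}, $G_{tr}=b\nu_r+O(1)$. Since $\nu_{t-1}=\PP(x^t\text{ is new})$, this proves (ii).

\head{Step 3: Old labels can be displaced}
Suppose that $r<t$ and $x^{r+1}$ is new. Up to an error of bounded expectation, $F^t_{1,x^{r+1}}$ is at most
\[
b\Bigl(\Omega_{rt}+\sum_{r<s<t}\nu_s\Bigr)
=b\Bigl(\PP(x^t=x^r)+\PP(x^t\text{ first appeared after time }r+1)+O(1/m)\Bigr).
\]
The two events are disjoint, so this is at most $b+O(1)$. The same bound holds at $x^0$, because $\sum_s\nu_s\le1$. Therefore, with probability at least $1/2$, the first row of $F^t-\sigma_t\Xi^t$ is at most $b+C$ at all of $x^0,\dots,x^t$.

The matrix $\Xi^t$ is independent of this event and of these labels, and $\sigma_t$ is bounded below. So with probability at least a constant $c>0$, the first row of $F^t$ is below $b-1$ at all of them. Fix $u$ with $Cu^{-1/2}\le c/2$ in~\eqref{eq:selected}. For large $m$ we have $b_u>b-1$, so $x^{t+1}$ is new with probability at least $c/2$. This closes the induction.

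\head{Step 4: Prescribed words}
Choose rapidly increasing constants $K_0,\dots,K_{t-1}$. Require that $\sQ^0$ have the two prescribed entries. For $s<t$, require that $\Xi^s$ lie in $[K_s,2K_s]\sqrt{\log m}$ at the two entries prescribed for time $s+1$, and that it be at most $4\sqrt{\log m}$ in absolute value elsewhere. These requirements have probability at least $m^{-C}$. By (i) and (ii), the two prescribed entries of $F^s$ then exceed four times the absolute value of every other entry. An assignment that misses one of them is improved by a transposition. This proves (iii).
\end{proof}

\subsection{One-Step Gaussian Conditioning for Data-Dependent Estimates}

Let $D_i^t=(Q_i^0,\dots,Q_i^t;H_i^0,\dots,H_i^{t-1})$, and let $\mathsf D^t$ be the same tuple for the reference process. A \emph{test function} is a deterministic function $\phi$ of such a tuple that is locally Lipschitz in the scores and satisfies $|\phi|+|\nabla_H\phi|\le n^{o(1)}(1+|H|)^C$. Its dependence on the permutations is arbitrary. The induction hypothesis at time $t$ has three parts.
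\begin{enumerate}
\item[(H1)] $\frac1n\sum_i\phi(D_i^t)-\EE\phi(\mathsf D^t)\prec\beta_t$ for every test function $\phi$.
\item[(H2)] $M_s\prec\epsilon_s$ for all $s\le t$.
\item[(H3)] $|\cS_t|\prec n/\sqrt d$, and every vertex has $O_\prec(\sqrt d)$ observed edges into $\cS_t$.
\end{enumerate}
At $t=0$ these follow from Hoeffding's inequality and $\cS_0=\varnothing$. Lemma~\ref{lem:row} and (H3) imply
\begin{equation}\label{eq:deloc}
H_i^s=\lambda\sqrt{m-1}\,M_s+O_\prec(1)\qquad\text{for all }i\text{ and }s\le t.
\end{equation}

For $B=(B_0,\dots,B_t)\in\cV^{t+1}$ and $z\in\cV$, let $\cK_{B,z}$ be the Markov kernel that extends a tuple $D^t$ by
\begin{equation}\label{eq:kernel}
H^t=\sum_{r<t}\alpha_rH^r+\sum_{r\le t}\bar Q^rB_r+z+\sigma_t\xi^t,\qquad Q^{t+1}=\Proj(H^t).
\end{equation}
The reference process evolves by $\cK_{B^*,0}$, where $B_t^*=0$ and $B_r^*=(G_{tr}-\sum_{r<s<t}\alpha_sG_{sr})(I-J)$ for $r<t$. By Lemma~\ref{lem:reference}, $\sigma_t$ is bounded below. Differentiating the Gaussian density shows that $\cK_{B,z}\phi$ and its derivatives in $(B,z)$ are again test functions, with polynomial growth in $(B,z)$.

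\begin{theorem}[One-step Gaussian conditioning]\label{th:step}
Suppose that $m=n^{o(1)}$, $\epsilon_{t+1}\le n^{o(1)}$, and \textup{(H1)--(H3)} hold at time $t$. Set $z=\lambda\sqrt{m-1}\,M_t$. Then, for every test function $\phi$,
\begin{equation}\label{eq:step}
\frac1n\sum_i\phi(D_i^{t+1})=\frac1n\sum_i\cK_{B^*,z}\phi(D_i^t)+O_\prec(\beta_t).
\end{equation}
Moreover, \textup{(H1)--(H3)} hold at time $t+1$, and
\begin{equation}\label{eq:growth}
M_{t+1}=g_tM_t+O_\prec\bigl(n^{-\eta/2}\epsilon_{t+1}+\epsilon_{t+1}^2\bigr).
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Intuition behind the proof.}
Conditioning on the histories imposes constraints at every vertex, and these couple all the edges. We reveal most of the edges. After that, most vertices are so far from a tie that the hidden edges cannot affect them. Each remaining vertex has its own hidden edges to such vertices. Summing over those edges turns its hard constraint into a smooth weight, which Lemma~\ref{lem:llt} evaluates.

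By~\eqref{eq:deloc} and (H2), we have $H_i^s\prec1$ for all $s\le t$. We may therefore truncate test functions when applying concentration inequalities.

\head{Step 0: The first update}
Let $t=0$ and condition on the start, which is $m^{-3}$-rich with overwhelming probability. Each $Y_i^0$ is a sum of independent terms. By~\eqref{eq:cov}, $H_i^0$ has mean $z+O_\prec(\lambda/n)$ and covariance
\[
\frac{m-1}d\sum_{j\ne i}\Bigl[\frac{p(1-\pi_0)}{m-1}\,\mathrm{Id}+(p\pi_0-p^2\pi_0^2)\,\bar Q_j^0\otimes\bar Q_j^0\Bigr]
=(1-\epsilon_1^2)\,\mathrm{Id}+O_\prec(n^{-1/2}).
\]
Here $1-\epsilon_1^2=1-p\pi_0^2\ge\eta$. Apply Lemma~\ref{lem:llt} with $K$ an arbitrarily small power of $n$, and use Bernstein's inequality outside its range. Up to $O_\prec(d^{-1/2})$, the conditional mean of $\phi(D_i^1)$ is the one obtained when $H_i^0\sim N(z,(1-\epsilon_1^2)\mathrm{Id})$. The probability that $i$ is sensitive is $O_\prec(d^{-1/2})$, even given one of its edges.

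Each edge affects only two of the tuples $D_i^1$. For $N$ Boolean functions of independent variables with this property, and with average mean $q$, the average is at least $x>q$ with probability at most $\exp(-N D_{\mathrm{KL}}(x\|q)/2)$~\cite[Theorem~1.1]{GLSS}. Independent rounding extends this bound to $[0,1]$-valued functions. It gives~\eqref{eq:step} and the bound on $|\cS_1|$. Applied to the neighbors of a vertex, conditionally on the edges at that vertex, it gives the rest of (H3).

In Steps 1--6 we assume $t\ge1$. By~\eqref{eq:scales}, we then have $\pi_0\le\beta_t\le n^{-\eta/2+o(1)}$.

\head{Step 1: Free and pinned vertices}
Fix a small $\delta>0$ and define $\tau$ by $\tau^{-2}=\lceil n^\delta\rceil$. Write $A=O_\tau(B)$ if $|A|\le\tau^{-C}B$ with overwhelming probability, for some $C$ independent of $\delta$. Since $\delta$ is arbitrary, this implies $A\prec B$ whenever $A$ and $B$ do not involve $\delta$.

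Assign the vertices uniformly and independently to $\tau^{-2}$ groups, independently of the process, and let $\cI$ be the first group. An edge is \emph{main} if it joins two different groups, neither of which is $\cI$. A vertex $j\notin\cI$ is \emph{free} if, for every $s<t$, the contribution of the main edges to $H_j^s$ has gap greater than $\tau^{1/2}$. All other vertices, including those of $\cI$, are \emph{pinned}. Let $\cF$ be generated by the groups, the histories, and the main edges. It determines which vertices are free.

Each group receives a share $O_\prec(\tau^2)$ of the bounds in (H3). So when $T$ is contained in one or two groups, the bound in Lemma~\ref{lem:row} is $O_\prec(\tau\sqrt d)$. Also, the sum of $\bar X_k$ over a group is $O_\prec(\tau^2n\epsilon_t+\tau\sqrt n)$, which becomes $O_\prec(\tau\sqrt d)$ after multiplication by $p\pi_0$. Hence, for $j\notin\cI$, the non-main edges contribute $O_\prec(\tau)$ to $H_j^s$.

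It follows that a vertex outside $\cI$ is free if $\gap(H_j^s)>\tau^{1/3}$ for all $s<t$. By Lemma~\ref{lem:gap} and (H1), applied to a Lipschitz cutoff, this condition fails for a fraction $O_\prec(\tau^{1/3})$ of the vertices. By (H1) and Lemma~\ref{lem:reference}(iii), the vertices that satisfy it form an $m^{-C}$-rich family. This family is independent of the groups. Therefore the free vertices of each group other than $\cI$ are $\tau^2m^{-C}$-rich, with overwhelming probability.

For a pinned vertex $j\notin\cI$, let $R_j$ be the set of free vertices in its group. For $j\in\cI$, let $R_j$ be the set of all free vertices. The edges from $j$ to $R_j$ are its \emph{private} edges. Put
\[
S_j=\sum_{k\in R_j}L_{jk}X_k,\qquad\theta_j=\Sigma_j^{-1}(S_j-\mu_j).
\]
Here $f_j$, $\mu_j$, and $\Sigma_j$ denote the mass function, mean, and covariance that $S_j$ would have if the histories were fixed and the edges were independent with law $w$. These are $\cF$-measurable. For $j\notin\cI$ we have $\Sigma_j\succeq\tau^2d\,m^{-C}$ and $S_j-\mu_j\prec\tau\sqrt d$. For $j\in\cI$ the same bounds hold with $\tau$ replaced by $1$. Thus
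\begin{equation}\label{eq:theta}
\theta_j\prec\tau^{-1}d^{-1/2},\qquad\ip{\theta_j}{S_j-\mu_j}\prec1.
\end{equation}
All statements about conditional laws below hold with overwhelming probability over the conditioning. We set $\theta_j=0$ if the richness bounds fail.

\head{Step 2: Removing the constraints at free vertices}
Given $\cF$, the non-main edges have the product law $w$, conditioned on the update equations~\eqref{eq:ppm} at times $s<t$. Call a non-main edge \emph{internal} if both of its ends are pinned. Let $\omega$ consist of the internal edges and the sums $S_j$. Together with $\cF$, it determines $Y_j$ for every pinned $j$. Its conditional mass function is proportional to
\begin{equation}\label{eq:soft}
\prod_{jk\text{ internal}}w(L_{jk})\prod_{j\text{ pinned}}f_j(S_j)\cdot\mathbf 1\{\text{the equations at pinned vertices hold}\}\cdot q(\omega).
\end{equation}
Here $q(\omega)$ is the probability that the equations at free vertices hold in the following experiment. The private edges of each $j$ are redrawn conditionally on $S_j$, independently for different $j$, and the non-main edges between free vertices are redrawn from $w$.

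Call $\omega$ \emph{regular} if $|\theta_j|\le\tau^{-5/4}d^{-1/2}$ for all pinned $j$. We claim that $q(\omega)\ge1-\exp(-\tau^{-1/4})$ for regular $\omega$. Fix a free vertex $k$. In the experiment its $O(\tau^2n)$ non-main edges are independent, because its private edges belong to different pinned vertices. By~\eqref{eq:llt2}, applied to $R_j\setminus\{k\}$, each of them has density $1+O(\tau^{-5/4}d^{-1/2}n^{o(1)})$ relative to $w$. The mean of their contribution to $H_k^s$ is therefore at most
\[
O_\prec(\tau)+d^{-1/2}\cdot\tau^2np\cdot\tau^{-5/4}d^{-1/2}n^{o(1)}\prec\tau^{3/4}.
\]
By Bernstein's inequality, the deviation from this mean exceeds $\tau^{3/4}$ with probability at most $\exp(-\tau^{-1/3})$. The main contribution has gap greater than $\tau^{1/2}$, and by Step~1 its projection is $Q_k^{s+1}$. A union bound over $k$ and $s$ proves the claim.

Since $q\le1$, we may drop the factor $q$ from any conditional law derived from~\eqref{eq:soft}, provided that the resulting law is concentrated on regular $\omega$. The error in total variation is then smaller than every power of $n$.

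\head{Step 3: The law of one row}
Fix $i\in\cI$. Let $\cG_i$ be generated by $\cF$, the internal edges not incident to $i$, the matrices $Y_j$ of all pinned $j\ne i$, and the old scores $Y_i^0,\dots,Y_i^{t-1}$. It determines $D_i^t$, and it determines $D_j^{t+1}$ for all $j\in\cI\setminus\{i\}$. It also determines $\hat S_j:=S_j+L_{ji}X_i$ for every pinned $j\ne i$.

Drop $q$ from~\eqref{eq:soft}. Then $Y_i$ has the law of $\sum_{j\ne i}\ell_jX_j$ conditioned on its first $t$ blocks, where the $\ell_j$ are independent. For free $j$, the law of $\ell_j$ is $w$. For pinned $j$, by~\eqref{eq:llt2}, it is
\[
w_j(\ell)\propto w(\ell)f_j(\hat S_j-\ell^\top X_i)\propto w(\ell)\exp\bigl(\ip\ell{X_i\theta_j^\top}+O_\tau(1/d)\bigr).
\]

We check that dropping $q$ is allowed. Changing $L_{ij}$ changes $\theta_j$ by only $O_\tau(1/d)$ for $j\ne i$. By~\eqref{eq:theta} and Lemma~\ref{lem:row}, the actual $Y_i$ is within $O_\prec(\tau^{-1}\sqrt d)$ of the mean of $\sum_j\ell_jX_j$. By~\eqref{eq:llt1}, the event on which we condition thus has probability at least $\exp(-\tau^{-9/4})$. On the other hand, Bernstein's inequality shows that this sum, or its part $S_i$, deviates from its mean by more than $\tau^{-6/5}\sqrt d$ with probability at most $\exp(-\tau^{-7/3})$. So the conditional law is concentrated on regular $\omega$, and within the range of~\eqref{eq:llt1}.

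Expand $w_j$ to first order, and use~\eqref{eq:cov} and $d^{-1/2}\le\pi_0$. For pinned $j$ this gives
\[
\EE[\ell_j\bar X_j]=p\pi_0\bar X_j+\frac p{m-1}\bar X_i\bar\theta_j^\top\bar X_j+O_\tau(p\pi_0/\sqrt d).
\]
Define a matrix with $m\times m$ blocks $\Theta_{rs}$, $0\le r,s\le t$, and coefficients $B_r$ by
\[
\Theta=\frac p{\sqrt{(m-1)d}}\sum_{j\text{ pinned}}\bar\theta_j^\top\bar X_j,\qquad
B_r=\Theta_{rt}-\sum_{s<t}\alpha_s\Theta_{rs}.
\]
These do not depend on $i$. Before we condition on the first $t$ blocks, the normalized score at time $s$ has mean
\[
\lambda\sqrt{m-1}\,M_s+\sum_{r\le t}\bar Q_i^r\Theta_{rs}+O_\tau(\pi_0).
\]
By~\eqref{eq:cov}, \eqref{eq:handshake}, and (H1), the normalized scores have covariance $\Omega\otimes\mathrm{Id}+O_\tau(\beta_t)$. If $p<1$, the degree has variance of order $d$, and its correlation with the normalized scores is $O_\tau(\pi_0)$.

Apply~\eqref{eq:llt1} and Gaussian regression. Since $\lambda M_s\prec\epsilon_t$ for $s<t$, the conditional law of $H_i^t$ is the lattice version of~\eqref{eq:kernel}, with relative error $O_\tau(\beta_t)$. The discussion after Lemma~\ref{lem:llt} now gives
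\begin{equation}\label{eq:onerow}
\EE[\phi(D_i^{t+1})\mid\cG_i]=\cK_{B,z}\phi(D_i^t)+O_\tau(\beta_t).
\end{equation}

It also shows that $i$ is sensitive at time $t$ with conditional probability $O_\tau(d^{-1/2})$. For $j\in\cI\setminus\{i\}$, repeat the argument with the summand $\ell_j$ fixed. This changes the probability of the conditioning event by a factor $1+o(1)$. Hence the conditional probability that $i$ is sensitive and $L_{ij}\ne0$ is $O_\tau(pd^{-1/2})$.

The corresponding indicators for the other vertices of $\cI$ are $\cG_i$-measurable. So the expectation of a product of any fixed number of them is at most the product of these bounds, up to a negligible error. By Markov's inequality for high moments, $\cI$ contains $O_\tau(n/\sqrt d)$ vertices that are sensitive at time $t$, and each $j\in\cI$ has $O_\tau(\sqrt d)$ of them as observed neighbors. The set $\cI$ is an independent sample of density $\tau^2$, so the same bounds hold in the whole graph. This proves (H3) at time $t+1$.

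\head{Step 4: The coefficient $B_t$ is small}
The coefficient $B_t$ involves only the last blocks $\bar\theta_j^t$ of the matrices $\bar\theta_j$. Condition on $\cF$, the internal edges, and the first $t$ blocks of every $S_j$. The equations at pinned vertices do not involve the last blocks of the $S_j$. So these blocks are independent once $q$ is dropped. Dropping $q$ is allowed as in Step~3: by~\eqref{eq:theta}, each conditioning event has probability at least $\exp(-\tau^{-1/8})$, while an irregular $\theta_j$ has probability at most $\exp(-\tau^{-1/3})$ under $f_j$.

Under the Gaussian density $\gamma_{\mu_j,\Sigma_j}$, the variable $\bar\theta_j^t$ has conditional mean zero, since it is minus the gradient of the log-density in the remaining coordinates. By~\eqref{eq:llt1}, its actual conditional mean is $O_\tau(1/d)$, and its size is $O_\tau(d^{-1/2})$. Hoeffding's inequality gives
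\[
B_t=O_\tau\Bigl(\frac p{\sqrt d}\Bigl(\frac nd+\sqrt{\frac nd}\Bigr)\Bigr)=O_\tau(d^{-1/2}).
\]

\head{Step 5: Concentration}
We use a moment argument in the manner of Chatterjee~\cite{Cha}. Let
\[
\Delta=\sum_{i\in\cI}\Delta_i,\qquad\Delta_i=\phi(D_i^{t+1})-\cK_{B,z}\phi(D_i^t).
\]
Define $B^{(i)}$ like $B$, but omit the term $j=i$ and replace each $S_j$ by $\hat S_j-\EE[L_{ji}]X_i$. It is $\cG_i$-measurable. Apart from the omitted term, $B-B^{(i)}$ is linear in the variables $L_{ij}-\EE L_{ij}$, with $\cF$-measurable coefficients of size $O_\tau(pd^{-3/2})$. Lemma~\ref{lem:row} and~\eqref{eq:theta} give $B-B^{(i)}=O_\tau(1/n)$.

Let $\Delta^{(i)}$ be the sum $\Delta$ with its $i$th term omitted and with $B$ replaced by $B^{(i)}$. It is $\cG_i$-measurable, and $\Delta-\Delta^{(i)}=O_\tau(1)$. For a fixed integer $r$, write $\EE\Delta^{2r}=\EE\sum_{i\in\cI}\Delta_i\Delta^{2r-1}$. In the $i$th term, replace $\Delta$ by $\Delta^{(i)}$ and use~\eqref{eq:onerow}. All variables are bounded by powers of $n$, so the exceptional events are negligible. With $A=\tau^{-C}$ we obtain
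\[
\EE\Delta^{2r}\le C_rAn\beta_t\,\EE(|\Delta|+A)^{2r-1}+C_rAn\,\EE(|\Delta|+A)^{2r-2}.
\]
H\"older's and Markov's inequalities yield
\begin{equation}\label{eq:Delta}
\Delta=O_\tau(n\beta_t+\sqrt n)=O_\tau(n\beta_t).
\end{equation}

\head{Step 6: Identification of $B$}
For quantities that do not depend on the groups and are $O_\prec(1)$, the average over $\cI$ is within $O_\tau(n^{-1/2})$ of the full average. Apply~\eqref{eq:Delta} to the entries of $(\bar Q^s)^\top H^t$, for $s<t$. By (H1), (H2), and Step~4,
\[
\frac1n\sum_i(\bar Q_i^s)^\top H_i^t=\sum_{r<t}\alpha_r\EE[(\bar\sQ^s)^\top\sH^r]+\sum_{r<t}\Omega_{sr}B_r+O_\tau(\beta_t).
\]
Because $L$ is symmetric, the left side equals $\frac1n\sum_i(H_i^s)^\top\bar Q_i^t$. This is an average of a function of $D_i^t$, so by (H1) it equals $\EE[(\sH^s)^\top\bar\sQ^t]+O_\prec(\beta_t)$. By~\eqref{eq:handshake}, $B^*$ satisfies the same equations without error. Lemma~\ref{lem:reference}(i) gives $B-B^*=O_\tau(\beta_t)$. Substituting in~\eqref{eq:Delta} and passing to full averages proves~\eqref{eq:step}.

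\head{Conclusion}
Now let $t\ge0$. Since $z\prec\epsilon_{t+1}$, replacing $z$ by zero in~\eqref{eq:step} and applying (H1) to $\cK_{B^*,0}\phi$ gives (H1) at time $t+1$. Next take $\phi$ to be an entry of $\bar Q^{t+1}$, expand to first order in $z$, and apply (H1) to the coefficients. This gives
\[
M_{t+1}=\Psi_t(0)+D\Psi_t(0)z+O_\prec(\beta_t+\epsilon_{t+1}^2).
\]
By~\eqref{eq:gain} and~\eqref{eq:scales}, this is~\eqref{eq:growth}, which implies (H2) at time $t+1$.
\end{proof}

\subsection{Finite-Step Exact Recovery from a Random Start}

\begin{theorem}[Exact recovery without an initializer]\label{th:main}
Fix an integer $k\ge1$ and $\eta>0$. There is $c>0$ such that the following holds for all large $n$. Suppose that Assumption~\ref{ass} holds, that $2\le m\le n^c$, and that
\[
n^{\frac1{k+1}+\eta}\le np\pi_0^2\le n^{\frac1k-\eta}.
\]
Then, for every ground truth and tie rule, the following hold with probability at least $1-n^{-c}$.
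\begin{enumerate}
\item[(a)] For $t\le k$, the estimate is at chance level: $|M_t|\le n^{-c}/m$.
\item[(b)] For $t<k$, we have $|M_{t+1}-g_tM_t|\le n^{-c}|g_tM_t|$, where $g_t\asymp\sqrt{\log m/r_n}$ is given by~\eqref{eq:gain}.
\item[(c)] For every $t\ge k+1$ and every $i\in[n]$, we have $Q_i^t=P_i\,\Proj(M_0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first consider any sequence of parameters with $m=n^{o(1)}$, and prove the conclusions with $\eta/5$ in place of $c$. The hypotheses give $\epsilon_k\le n^{-\eta/2}$ and $\epsilon_{k+1}\ge n^\eta$. Apply Theorem~\ref{th:step} for $t=0,\dots,k-1$. Then (H1)--(H3) hold at time $k$, and (H2) gives (a). Lemma~\ref{lem:reference} gives $g_t=\lambda n^{o(1)}$, so iterating~\eqref{eq:growth} yields
\begin{equation}\label{eq:product}
M_t=g_0\cdots g_{t-1}\bigl(M_0+O_\prec(n^{-1/2-\eta/2})\bigr)\qquad(t\le k).
\end{equation}

The matrix $\sum_iQ_i^0$ is a sum of independent uniform permutations. Lemma~\ref{lem:llt}, whose proof allows $p=1$ and $\pi_0=0$, applies to it with $t=0$. Together with Lemma~\ref{lem:gap}, it shows that $\gap(M_0)\ge n^{-1/2-\eta/4}$ except with probability $n^{-\eta/4+o(1)}$. On this event $|M_0|\ge n^{-1/2-\eta/4-o(1)}$, so~\eqref{eq:growth} and~\eqref{eq:product} give (b). They also give
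\[
\Proj(M_k)=\Proj(M_0),\qquad
\gap\bigl(\lambda\sqrt{m-1}\,M_k\bigr)\ge\epsilon_{k+1}n^{-\eta/4-o(1)}\ge n^{\eta/2}.
\]
By~\eqref{eq:deloc}, every $H_i^k$ is within $O_\prec(1)$ of $\lambda\sqrt{m-1}\,M_k$. Hence $Q_i^{k+1}=\Proj(M_0)$ for all $i$.

Bernstein's inequality gives $\sum_j\bar L_{ij}=(n-1)p\pi_0(I-J)+O_\prec(\sqrt d)$ for every $i$, and $d\pi_0=\lambda\sqrt d$. So with overwhelming probability every constant block vector is a fixed point of~\eqref{eq:ppm}. Returning to the original coordinates proves (c).

Finally, suppose that no $c>0$ works in the theorem. For every integer $r\ge5/\eta$, choose a counterexample for $c=1/r$ whose size $n_r$ increases with $r$. These counterexamples form a sequence with $m=n^{o(1)}$. Each of them also violates the stronger conclusions with $\eta/5$ in place of $c$, which contradicts what we just proved.
\end{proof}

\begin{corollary}[All exponents for a fixed number of objects]\label{cor:fixed}
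Fix $m$ and suppose that Assumption~\ref{ass} holds. With probability tending to one, randomly initialized PPM recovers the ground truth exactly, up to a common right permutation, at every iteration $t\ge2+\log n/\log(np\pi_0^2)$.
\end{corollary}

\begin{proof}
By passing to a subsequence, assume that $\log n/\log(np\pi_0^2)$ converges. If the limit is not an integer, apply Theorem~\ref{th:main} with a smaller $\eta$. If it is an integer $k$, then $\epsilon_k=n^{o(1)}$, and Theorem~\ref{th:step} still applies for $t\le k-1$. We may also assume that $\epsilon_k$ converges in $[0,\infty]$.

Let $z=\lambda\sqrt{m-1}\,M_{k-1}$. By~\eqref{eq:growth} and the central limit theorem, $z/\epsilon_k$ converges in law to a nondegenerate Gaussian $W$ on $\cV$. If $k\ge2$, then~\eqref{eq:step} and (H1), applied on a polynomially fine net of values of $z$, give $M_k=\Psi_{k-1}(z)+O_\prec(\beta_{k-1})$. If $k=1$, Step~0 gives the same formula with error $O_\prec(d^{-1/2})$ and with $z$ multiplied by the bounded factor $(1-\epsilon_1^2)^{-1/2}$, which we absorb in $W$.

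According to whether $\epsilon_k$ tends to $0$, to $s\in(0,\infty)$, or to $\infty$, the matrix $M_k/\min\{1,\epsilon_k\}$ converges in law to
\[
D\Psi_{k-1}(0)W,\qquad\Psi_{k-1}(sW),\qquad\text{or}\qquad\Proj(W)-J.
\]
The first two have densities, because $D\Psi_{k-1}$ is everywhere invertible. So all three have positive gap almost surely. Thus $\gap(\lambda M_k)\ge n^{\eta/4}$ with probability tending to one. As in the proof of Theorem~\ref{th:main}, \eqref{eq:deloc} gives exact recovery from iteration $k+1$ on.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BLM} M.~Bayati, M.~Lelarge, and A.~Montanari, \emph{Universality in polytope phase transitions and message passing algorithms}, Ann. Appl. Probab., 25 (2015).

\bibitem{BM} M.~Bayati and A.~Montanari, \emph{The dynamics of message passing on dense graphs, with applications to compressed sensing}, IEEE Trans. Inform. Theory, 57 (2011).

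\bibitem{BCOTT} I.~Benjamini, S.-O.~Chan, R.~O'Donnell, O.~Tamuz, and L.-Y.~Tan, \emph{Convergence, unanimity and disagreement in majority dynamics on unimodular graphs and random graphs}, Stochastic Process. Appl., 126 (2016).

\bibitem{Bol} E.~Bolthausen, \emph{An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model}, Comm. Math. Phys., 325 (2014).

\bibitem{Cha} S.~Chatterjee, \emph{Stein's method for concentration inequalities}, Probab. Theory Related Fields, 138 (2007).

\bibitem{CF} J.~Chellig and N.~Fountoulakis, \emph{Majority dynamics on random graphs: the multiple states case}, arXiv:2311.09078.

\bibitem{CL} W.-K.~Chen and W.-K.~Lam, \emph{Universality of approximate message passing algorithms}, Electron. J. Probab., 26 (2021).

\bibitem{CC} Y.~Chen and E.~J.~Cand\`es, \emph{The projected power method: an efficient algorithm for joint alignment from pairwise differences}, Comm. Pure Appl. Math., 71 (2018).

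\bibitem{GZ} C.~Gao and A.~Y.~Zhang, \emph{Iterative algorithm for discrete structure recovery}, Ann. Statist., 50 (2022).

\bibitem{GLSS} D.~Gavinsky, S.~Lovett, M.~Saks, and S.~Srinivasan, \emph{A tail bound for read-$k$ families of functions}, Random Structures Algorithms, 47 (2015).

\bibitem{GS} G.~Goel and A.~Sah, \emph{Majority dynamics on sparse random graphs}, arXiv:2609.14957.

\bibitem{HL} V.~Huroyan and G.~Lerman, \emph{Recovery theory for projected power iterations in permutation synchronization}, arXiv:2609.09502.

\bibitem{LFW} G.~Li, W.~Fan, and Y.~Wei, \emph{Approximate message passing from random initialization with applications to $\mathbb Z_2$ synchronization}, Proc. Natl. Acad. Sci. USA, 120 (2023).

\bibitem{Ling} S.~Ling, \emph{Near-optimal performance bounds for orthogonal and permutation group synchronization via spectral methods}, Appl. Comput. Harmon. Anal., 60 (2022).

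\bibitem{LYS} H.~Liu, M.-C.~Yue, and A.~M.-C.~So, \emph{A unified approach to synchronization problems over subgroups of the orthogonal group}, Appl. Comput. Harmon. Anal., 66 (2023).

\bibitem{MVV} K.~Mulmuley, U.~V.~Vazirani, and V.~V.~Vazirani, \emph{Matching is as easy as matrix inversion}, Combinatorica, 7 (1987).

\bibitem{PKS} D.~Pachauri, R.~Kondor, and V.~Singh, \emph{Solving the multi-way matching problem by permutation synchronization}, Advances in Neural Information Processing Systems, 26 (2013).

\bibitem{RG} E.~Romanov and M.~Gavish, \emph{The noise-sensitivity phase transition in spectral group synchronization over compact groups}, arXiv:1803.03287.

\bibitem{ZC} W.~Zhang and C.~Cui, \emph{Global convergence of the randomly initialized generalized power method for $O(3)$ synchronization under GOE noise}, arXiv:2612.42054.

\end{thebibliography}

\end{document}
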